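# Partial Identification and Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner partially identifies a set if exactly one of its guesses recurs infinitely often and this guess is correct. Stephan showed that all r.e. sets can be learned in this way from texts with finitely many false entries, but not from texts in which each false item merely occurs finitely often. Here almost every false item $x$ may occur at most $f(x)$ times. For nondecreasing $f$ there are just two cases. If a $K$-recursive function majorizes $f$, then all r.e. sets remain learnable. Otherwise the bound is useless, and the learnable classes are those learnable in the limit from negative data with $K$-oracle. Among arbitrary functions $f$, those under which all r.e. sets are learnable form a complete coanalytic set. Without a bound, oracles are ordered by their double jumps.

## 1 Introduction

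A true experimental finding is confirmed again and again, while a false one is reported for a while and then disappears. But new false findings keep arriving, so there may be no time from which on all reports are reliable. A scientist in this position cannot expect to settle on a theory for good. A more modest aim is to return infinitely often to one correct theory and to give up each of the others eventually. Whether this is possible depends on how persistent a false report can be.

In inductive inference this aim is called partial identification. Osherson, Stob and Weinstein [11] introduced it and showed that one machine achieves it for all r.e. sets on correct data. Stephan [13, Theorem 6.4] extended their result to *noisy* texts, which have finitely many false entries altogether. He also showed that it fails for *very noisy* texts, in which each single false item occurs finitely often [13, Example 6.5].

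Case, Jain and Stephan [4] continued the study of noisy data for vacillatory and behaviorally correct learning. Jain and Stephan [8] and Gao and Stephan [6] studied consistent and confident partial learners, and their oracles, on correct data. To my knowledge, neither the range between Stephan's two results nor the classes partially identifiable from very noisy text have been determined. These are the topics of the present paper.

**Definition 1.1** Let $T$ be an infinite sequence of natural numbers and pause symbols $\#$. Let $T[s]$ be its prefix of length $s$, let $\mathrm{occ}(x,T)$ be the number of occurrences of $x$, and let $L_T=\{x\in\omega:\mathrm{occ}(x,T)=\infty\}$. The set of numbers occurring in $T$ is $\mathit{range}(T)$. The notations $\mathrm{occ}$ and $\mathit{range}$ also apply to finite strings.

$T$ is a *very noisy text* for $L$ iff $L_T=L$. Given any function $f:\omega\to\omega$, it is an *$f$-noisy text* for $L$ iff in addition $\mathrm{occ}(x,T)\le f(x)$ for almost all $x\notin L$. It is a *negative text* for $L$ iff $\mathit{range}(T)=\omega-L$.

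An inductive inference machine (IIM) maps each finite string to an index or to the symbol "?". It *partially identifies* $L$ from $T$ iff it outputs exactly one index $e$ infinitely often on $T$ and $W_e=L$.

$\mathrm{Part}_f[A]$ consists of the classes whose members one $A$-recursive IIM partially identifies from all their $f$-noisy texts. $\mathrm{Part}_\infty[A]$ is defined in the same way with very noisy texts. $\mathrm{LimNeg}[A]$ consists of the classes for which one $A$-recursive IIM converges, in the sense of Gold [7], to a correct index on every negative text of every member. A recursive oracle is omitted from the notation.

The constant bound $f=0$ gives Stephan's noisy texts, and each very noisy text is $f$-noisy for some $f$. Let RE be the class of all r.e. sets, and let
$$\mathcal I=\{\emptyset\}\cup\{\{m,m+1,\ldots\}:m\in\omega\},\qquad \mathcal S=\{\emptyset\}\cup\{\{x\}:x\in\omega\}.$$
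Then Stephan's two results are $\mathrm{RE}\in\mathrm{Part}_0$ and $\mathcal I\notin\mathrm{Part}_\infty[A]$ for all $A$.

The recursion-theoretic notation follows Soare [12]. $K$ is the halting problem and $A'$ is the jump of $A$. A function $g$ *majorizes* $f$ if $g(x)\ge f(x)$ for all $x$, and *dominates* $f$ if this holds for almost all $x$. The matrix of a $\Sigma_n^A$ or $\Pi_n^A$ predicate about $T$ may query both $A$ and $T$. For example, $W_e\subseteq L_T$ is $\Pi_2$. For predicates about finite objects, Post's theorem says that the $A'$-recursive ones are $\Pi_2^A$ and that the $\Sigma_3^A$ ones are exactly those r.e. in $A''$.

Section 2 shows that $\mathrm{Part}_\infty[A]=\mathrm{LimNeg}[A']$. Section 3 shows that a bound $f$ helps to learn some class iff it makes Stephan's class $\mathcal I$ learnable. For nondecreasing $f$ this gives an exact threshold: either an $A'$-recursive function majorizes $f$ and $\mathrm{RE}\in\mathrm{Part}_f[A]$, or $\mathrm{Part}_f[A]=\mathrm{Part}_\infty[A]$.

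Section 4 treats arbitrary bounds. A recursive IIM can learn RE under bounds which infinitely often exceed any prescribed function, and $\{f:\mathrm{RE}\in\mathrm{Part}_f\}$ is complete coanalytic. Section 5 shows that $\mathrm{Part}_\infty[A]\subseteq\mathrm{Part}_\infty[B]$ iff $A''\le_T B''$. It also determines the oracles needed for uniformly r.e. families and for recursive very noisy texts.

## 2 Very Noisy Text Versus Negative Text

Stephan's main theorem identifies learning in the limit from noisy informant with finite learning from informant with $K$-oracle [13, Theorem 2.1]. This section gives a counterpart for partial identification. The exchange of a limit in the data for a jump in the oracle also appears in Brattka's limit inversion theorem [3, Theorem 3.1]. The additional difficulty here is that the learner is known to be correct only on texts obeying a bound $f$, and the simulation has no access to $f$.

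The first lemma isolates the padding technique used for partial identification in [11, 13].

**Lemma 2.1** *For every $\Sigma_3^A$ predicate $R(e,T)$ there is an $A$-recursive IIM which behaves as follows on every $T$. If $R(e,T)$ holds for some $e$, then it partially identifies $W_e$ for one such $e$. Otherwise it outputs no index infinitely often.*

**Proof:** A $\Pi_2^A$ statement $(\forall b)(\exists c)\,P$ holds iff the initial segment of numbers $b$ for which a witness has been found grows infinitely often. So there is an $A$-recursive $Q$ with
$$R(e,T)\ \Leftrightarrow\ (\exists a)(\exists^\infty s)\,Q(e,a,T[s]).$$
Say that $i=\langle e,a\rangle$ *fires* at step $s$ iff $i\le s$ and $Q(e,a,T[s])$. Let $p$ be a one-one recursive function with $W_{p(e,a,k)}=W_e$.

If nothing fires at step $s$, the IIM outputs "?". Otherwise it takes the least $i=\langle e,a\rangle$ which fires and outputs $p(e,a,k)$. Here $k$ is the last earlier step at which a number below $i$ fired, or $0$ if there is none.

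If every number fires finitely often, then every index is output finitely often. Otherwise let $i=\langle e,a\rangle$ be the least number which fires infinitely often. Almost all firings of $i$ produce the same index for $W_e$. The numbers below $i$ produce finitely many outputs. For each number above $i$ the parameter $k$ tends to infinity, so each of its indices is output finitely often. ∎

So a class is learnable as soon as some $\Sigma_3^A$ predicate holds, on each admissible text, for at least one index and only for correct indices. The next definition adapts Angluin's tell-tales [1] to negative data.

**Definition 2.2** A pair $(e,D)$ with $D$ finite *matches* $L$ iff $W_e\subseteq L$ and $D\cap L=\emptyset$. A set $E$ of pairs is a *tell-tale system* for $\mathcal L$ iff

- every $L\in\mathcal L$ is matched by some pair in $E$, and
- whenever $(e,D)\in E$ matches $L\in\mathcal L$, then $W_e=L$.

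Neither $\mathcal I$ nor $\mathcal S$ has a tell-tale system, since a pair matching $\emptyset$ also matches every set with sufficiently large minimum.

**Definition 2.3** A function $f$ is *$A$-wide* iff for every $A'$-recursive function $h$ there are infinitely many $n$ such that
$$f(x)\ge h(n)\quad\text{for all } x \text{ with } n\le x\le n+h(n).$$

If $f$ is nondecreasing and not majorized by any $A'$-recursive function, then $f$ is $A$-wide. Indeed, $f(n)\ge h(n)$ holds infinitely often, since otherwise a finite variant of $h$ would majorize $f$.

**Theorem 2.4** *If $f$ is $A$-wide, then the following are equivalent for every class $\mathcal L\subseteq\mathrm{RE}$:*

(a) $\mathcal L\in\mathrm{Part}_\infty[A]$.
(b) $\mathcal L\in\mathrm{Part}_f[A]$.
(c) *$\mathcal L$ has a tell-tale system which is r.e. in $A''$.*
(d) $\mathcal L\in\mathrm{LimNeg}[A']$.

**Proof:** (a ⇒ b) is immediate.

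(c ⇒ a): Given the system $E$, apply Lemma 2.1 to the $\Sigma_3^A$ predicate
$$(\exists D)\,[(e,D)\in E\ \wedge\ D\cap L_T=\emptyset\ \wedge\ W_e\subseteq L_T].$$

(b ⇒ c): For an r.e. set $V$, call a string *$(V,n)$-clean* iff all numbers below $n$ occurring in it belong to $V$. This is an r.e. property, and it becomes stronger as $n$ grows. Say that $\tau$ *fits behind* $\eta$ for $V$ iff every $x\in \mathit{range}(\tau)-V$ is absent from $\eta$ and satisfies $\mathrm{occ}(x,\tau)\le f(x)$. Wideness is used through the following fact.

> (∗) Let $\tau_0,\tau_1,\ldots$ be an $A'$-recursive sequence such that each $\tau_n$ is $(V,n)$-clean. Then for every $\eta$ there are infinitely many $n$ such that $\tau_n$ fits behind $\eta$ for $V$.

To see this, let $h(n)$ be the maximum of $|\tau_n|$ and the numbers in $\tau_n$. Take any $n$ as in Definition 2.3 which exceeds all numbers in $\eta$. Each $x\in \mathit{range}(\tau_n)-V$ satisfies $n\le x\le h(n)$. So it is absent from $\eta$ and $\mathrm{occ}(x,\tau_n)\le h(n)\le f(x)$.

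Texts for a set $L\supseteq V$ will be built as follows. Fix a sequence $w_0w_1\ldots$ over $L\cup\{\#\}$ which lists each element of $L$ infinitely often. Begin with any string. In round $k$, append a string which fits for $V$ behind everything built so far, and then append $w_k$. The result is an $f$-noisy text for $L$, because each $x\notin L$ occurs in at most one of the pieces and only the initial piece can violate the bound.

Now let $M$ witness (b). Call $(\sigma,n,e)$ a *locking triple* iff

> for every $(W_e,n)$-clean $\tau$ and every $m$ there is a nonempty $(W_e,m)$-clean $\rho$ with $M(\sigma\tau\rho)=e$.

This condition is $\Pi_2^A$ and does not mention $f$. Hence
$$E=\{(e,\{x<n:x\notin W_e\}) : (\sigma,n,e)\text{ is a locking triple}\}$$
is r.e. in $A''$. It remains to verify that $E$ is a tell-tale system.

First suppose that the pair given by a locking triple $(\sigma,n,e)$ matches $L\in\mathcal L$. Then $W_e\subseteq L$, and every element of $L$ below $n$ is in $W_e$. Build a text for $L$ with $V=W_e$, beginning with $\sigma$ and keeping the appended part $\tau$ $(W_e,n)$-clean.

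In round $k$, an $A$-recursive search yields for each $m$ a nonempty $(W_e,m)$-clean $\rho_m$ with $M(\sigma\tau\rho_m)=e$. By (∗), some $\rho_m$ with $m\ge n$ fits behind $\sigma\tau$. Append $\rho_mw_k$, which is $(W_e,n)$-clean. On the resulting $f$-noisy text for $L$, the IIM $M$ outputs $e$ infinitely often. Thus $W_e=L$.

Second, suppose that some $L\in\mathcal L$ is matched by no pair in $E$. Then no index of $L$ is the last component of a locking triple. Let $e_0,e_1,\ldots$ list all indices of $L$. Build a text with $V=L$, starting with the empty string $\sigma_0$ and $n_0=0$.

In round $k$ there are, for each $n$, an $(L,n)$-clean $\tau_n$ and a number $m_n$ such that
$$M(\sigma_k\tau_n\rho)\ne e_k\quad\text{for all nonempty $(L,m_n)$-clean }\rho.$$
Both requirements on $(\tau_n,m_n)$ are decidable in $A'$, so such pairs can be found $A'$-recursively in $n$. By (∗), choose $n\ge n_k$ such that $\tau_n$ fits behind $\sigma_k$. Put
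$$\sigma_{k+1}=\sigma_k\tau_nw_k,\qquad n_{k+1}=\max\{n,m_n\}.$$
Everything appended after $\sigma_k\tau_n$ is $(L,m_n)$-clean, so $M$ never outputs $e_k$ again. The limit of the $\sigma_k$ is therefore an $f$-noisy text for $L$ on which every index of $L$ is output finitely often. This contradicts (b).

(c ⇒ d): Write $(e,D)\in E\Leftrightarrow(\exists k)(\forall s)\,Q(e,D,k,s)$ with $Q$ recursive in $A'$. On input $\sigma$, the learner looks for the least triple $(e,D,k)$ with code at most $|\sigma|$ such that

- $Q(e,D,k,s)$ holds for all $s\le|\sigma|$, and
- $D\subseteq \mathit{range}(\sigma)$ and $W_e\cap \mathit{range}(\sigma)=\emptyset$.

It outputs $e$, or "?" if there is no such triple. This is recursive in $A'$.

Consider a negative text for $L\in\mathcal L$. If $(e,D)$ matches $L$ and $k$ witnesses $(e,D)\in E$, then the triple passes the test almost always. Every other triple fails it almost always. So the learner converges to an index of $L$.

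(d ⇒ c): Let $N$ witness (d). Let $E$ consist of the pairs $(e,\mathit{range}(\sigma))$ such that $N(\sigma\tau)=e$ for all $\tau$ with $\mathit{range}(\tau)\cap W_e=\emptyset$. This condition on $(e,\sigma)$ is $\Pi_1^{A'}$, so $E$ is r.e. in $A''$.

Let $L\in\mathcal L$. The locking sequence lemma of Blum and Blum [2], applied to the texts for $\omega-L$, gives a string $\sigma$ avoiding $L$ and an index $e$ of $L$ such that $N(\sigma\tau)=e$ for all $\tau$ avoiding $L$. So some pair in $E$ matches $L$.

Conversely, let a pair $(e,\mathit{range}(\sigma))$ as in the definition of $E$ match $L$. Then $\sigma$ extends to a negative text for $L$. This text avoids $W_e$, so $N$ converges on it to $e$. Hence $W_e=L$. ∎

Since $A$-wide functions exist, conditions (a), (c) and (d) are equivalent for every oracle $A$.

**Corollary 2.5** $\mathrm{Part}_\infty[A]=\mathrm{LimNeg}[A']$. *In particular,* $\mathrm{Part}_\infty=\mathrm{LimNeg}[K]$.

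## 3 Inference From Bounded Noise

Theorem 2.4 says that a wide bound is of no use to the learner. The converse also holds, and Stephan's class $\mathcal I$ serves as the witness for all bounds and all oracles.

**Theorem 3.1** *The following are equivalent for every function $f$ and every oracle $A$:*

(a) *$f$ is $A$-wide.*
(b) $\mathrm{Part}_f[A]=\mathrm{Part}_\infty[A]$.
(c) $\mathcal I\notin\mathrm{Part}_f[A]$.

**Proof:** (a ⇒ b) is part of Theorem 2.4, and (b ⇒ c) holds since $\mathcal I$ has no tell-tale system.

(c ⇒ a): Suppose that $f$ is not $A$-wide. Then there is an $A'$-recursive $h$ such that, for almost all $n$, the interval $J_n=\{n,\ldots,n+h(n)\}$ contains an $x$ with $f(x)<h(n)$. Consider the statement
$$(\exists k)(\forall n\ge k)(\forall s)\,\big[(\exists x\in J_n)\ \mathrm{occ}(x,T[s])<h(n)\big].\tag{1}$$
The part in brackets is an $A'$-recursive property of $n$ and $T[s]$, so (1) is $\Sigma_3^A$. It holds on every $f$-noisy text for $\emptyset$. It fails on every very noisy text for $\{m,m+1,\ldots\}$, since for $n\ge m$ all elements of $J_n$ occur infinitely often.

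Let $R(e,T)$ say that either $W_e=\emptyset$ and (1) holds, or there is an $m$ such that both $W_e$ and $L_T$ equal $\{m,m+1,\ldots\}$. For fixed $m$, the condition on $L_T$ is a conjunction of a $\Sigma_2$ and a $\Pi_2$ statement. So $R$ is $\Sigma_3^A$, and Lemma 2.1 gives $\mathcal I\in\mathrm{Part}_f[A]$. ∎

For nondecreasing bounds there is nothing between Stephan's positive and negative results.

**Theorem 3.2** *Let $f$ be a function and $A$ an oracle.*

(a) *If an $A'$-recursive function majorizes $f$, then $\mathrm{RE}\in\mathrm{Part}_f[A]$.*
(b) *If $f$ is nondecreasing and no $A'$-recursive function majorizes $f$, then $\mathrm{Part}_f[A]=\mathrm{Part}_\infty[A]=\mathrm{LimNeg}[A']$. In particular, $\mathcal S\notin\mathrm{Part}_f[A]$.*

**Proof:** (a): Let $g\le_T A'$ majorize $f$, and let $R(e,T)$ be
$$W_e\subseteq L_T\ \wedge\ (\exists c)(\forall x)(\forall s)\,[x\in W_e\ \vee\ \mathrm{occ}(x,T[s])\le g(x)+c].$$
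The part in brackets is an $A'$-recursive property of $e,c,x$ and $T[s]$, so $R$ is $\Sigma_3^A$. Clearly $R(e,T)$ implies $W_e=L_T$. If $T$ is an $f$-noisy text for $W_e$, then $R(e,T)$ holds, with $c$ absorbing the finitely many exceptions to the bound. So Lemma 2.1 applies.

(b): The function $f$ is $A$-wide, so this follows from Theorem 2.4. ∎

For example, a recursive IIM learns RE when the false occurrences are bounded by the busy beaver function. Under the busy beaver function relative to $K$, no recursive IIM learns even the sets with at most one element.

## 4 Arbitrary Bounds

By Theorem 3.1, uselessness of a bound is an arithmetical property of $f$ and $A$. One might expect a similar description of the bounds under which RE is learnable. This section shows that there is none.

The reason is that noise can carry information about itself. As with the retraceable sets of Dekker and Myhill [5], later false items can encode bounds for earlier ones. In the construction below it takes two suitably placed false items to reveal a bound. Whether every infinite set of false items contains enough such pairs is then a question of well-foundedness.

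In this section numbers are identified effectively with binary *words*. The prefix relation is $\preceq$, the empty word is $\lambda$, and a *chain* is a set of pairwise comparable words.

**Theorem 4.1** *There is a recursive IIM $M$ with the following property. For every function $g$ there is a continuous map which assigns to each $Z\subseteq\{0,1\}^*$ a function $f_Z$ such that:*

(a) *If $Z$ contains no infinite chain, then $M$ partially identifies $\mathrm{RE}$ from $f_Z$-noisy text.*
(b) *If $Z$ contains an infinite chain, then $\mathcal S\notin\mathrm{Part}_{f_Z}$.*
(c) *If $Z$ is infinite, then $f_Z(x)>g(x)$ for infinitely many $x$.*

**Proof:** The proof defines first the learner and then the bounds, and finally verifies (a) and (b).

*The learner.* Call $n$ a *fork* of a set $X$ iff $X$ contains two incomparable words whose longest common prefix has length $n$. Let $R(e,T)$ say that $W_e\subseteq L_T$ and that one of the following holds.

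(i) Almost all entries of $T$ lie in $W_e\cup\{\#\}$.

(ii) There are $j$ and $c$ such that $W_j\cap \mathit{range}(T)$ has infinitely many forks and, for each of these forks $n$, every word $w\notin W_e$ with $|w|\le n$ satisfies $\mathrm{occ}(w,T)\le n+c$.

Being a fork of $W_j\cap \mathit{range}(T)$ is $\Sigma_1$. So for fixed $j$ and $c$ both requirements in (ii) are $\Pi_2$, and $R$ is $\Sigma_3$. Each of (i) and (ii) implies $L_T\subseteq W_e$, so $R(e,T)$ implies $W_e=L_T$. Let $M$ be the IIM which Lemma 2.1 provides for $R$.

*Conditions.* The bounds are built noneffectively by extending conditions, as in the standard constructions of cohesive and generic sets. A *condition* is a triple $(F,t,S)$ in which

- $t$ is a word, called the stem;
- $F$ is a set of prefixes of $t$, called the marked words;
- $S$ is an r.e. set of words which is *dense above $t$*, that is, every extension of $t$ has an extension in $S$.

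A set $Y$ *satisfies* $(F,t,S)$ iff $Y$ is an infinite chain, $F\subseteq Y$, and all elements of $Y-F$ are proper extensions of $t$ lying in $S$. By density, every condition is satisfied by some set.

A condition $(\tilde F,\tilde t,\tilde S)$ *extends* $(F,t,S)$ iff $t\preceq\tilde t$, $F\subseteq\tilde F$, $\tilde S\subseteq S$, and all elements of $\tilde F-F$ are proper extensions of $t$ lying in $S$. Extension is transitive, and a set satisfying an extension also satisfies the original condition.

One can always lengthen the stem without changing $F$ and $S$. One can also *mark a further word*, that is, pass to $(F\cup\{u\},u,S)$ for some $u\in S$ properly extending $t$. Two more kinds of extension are needed.

First, a condition *decides $W_k$* iff $\{u\in S:u\succeq t\}$ is contained in $W_k$ or disjoint from it. Every condition has such an extension. If $S\cap W_k$ is dense above $t$, replace $S$ by $S\cap W_k$. Otherwise lengthen the stem to a word with no extension in $S\cap W_k$.

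Second, a condition *decides the jump at $k$* iff the truth value of $k\in Y'$ is the same for all $Y$ satisfying it. Again every condition has such an extension. If no $Y$ satisfying it has $k\in Y'$, nothing needs to be done. Otherwise take such a $Y$ and choose $u\in Y-F$ longer than all words queried in the computation $\varphi_k^Y(k)$. Every set satisfying $(\{w\in Y:w\preceq u\},u,S)$ answers these queries as $Y$ does.

Both kinds of decision persist under extension. Finally, a condition *fixes* $(j,n)$ iff $\varphi_j^{Y'}(n)$ is defined and has the same value for all $Y$ satisfying it.

*The bounds.* Numbers $a_0<a_1<\ldots$ and conditions $p_\nu=(F_\nu,t_\nu,S_\nu)$ with $|t_\nu|=a_{|\nu|}$ are defined for all $\nu\in\{0,1\}^*$. Start with $a_0=0$ and $p_\lambda=(\emptyset,\lambda,\{0,1\}^*)$. For each $\nu$ of length $k$ and each bit $b$, extend $p_\nu$ in four steps.

1. Lengthen the stem to $t_\nu b$.
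2. Decide $W_k$ and decide the jump at $k$.
3. For $j=0,\ldots,k$ in turn, pass to an extension which fixes $(j,|F_\nu|)$ if there is one. Let $r_{\nu b}$ be the largest value fixed in this way, or $0$ if there is none.
4. Mark $r_{\nu b}+1$ further words.

When this has been done for all $\nu b$ of length $k+1$, choose $a_{k+1}$ larger than the lengths of all resulting stems, all these numbers $r_{\nu b}$, and all values $g(u)$ for words $u$ marked so far. Lengthen each stem to length $a_{k+1}$. This gives the conditions $p_{\nu b}$.

Call $H_{\nu b}=F_{\nu b}-F_\nu$ the *block* of $\nu b$. Blocks are finite and nonempty. Each $u\in H_{\nu b}$ satisfies $t_\nu b\preceq u\preceq t_{\nu b}$, and hence $a_k<|u|\le a_{k+1}$. So the blocks are pairwise disjoint, and the following holds for $u\in H_\mu$ and $v\in H_{\mu^*}$.

> (†) If $\mu$ and $\mu^*$ are comparable, then so are $u$ and $v$. If $\mu$ and $\mu^*$ are incomparable with longest common prefix $\nu$, then $u$ and $v$ are incomparable with longest common prefix $t_\nu$.

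Now define
$$f_Z(u)=\begin{cases}a_{|\mu|}&\text{if } u\in H_\mu\text{ for some }\mu\in Z-\{\lambda\};\\ 0&\text{otherwise.}\end{cases}$$
Each value depends on at most one bit of $Z$, so the map is continuous. Statement (c) follows from the choice of the $a_k$. Furthermore,
$$|w|\le a_k\ \Rightarrow\ f_Z(w)\le a_k.\tag{2}$$

*Verification of* (a). Let $Z$ contain no infinite chain, and let $T$ be an $f_Z$-noisy text for $W_e$. It suffices to show $R(e,T)$. If $\mathit{range}(T)-W_e$ is finite, then (i) holds. So assume that it is infinite.

Let $D$ be the finite set of all $w\notin W_e$ with $\mathrm{occ}(w,T)>f_Z(w)$, and let $c$ bound their numbers of occurrences. Every word in $\mathit{range}(T)-(W_e\cup D)$ has a positive $f_Z$-value and so lies in a block $H_\mu$ with $\mu\in Z$. Since blocks are finite, there is a $\nu$ of length $e+1$ such that infinitely many of these words lie in blocks $H_\mu$ with $\mu\succ\nu$. These infinitely many words belong to the r.e. set
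$$U=\{u\in S_\nu:u\succeq t_\nu\}.$$
Thus $U\not\subseteq W_e$. Since $p_\nu$ decides $W_e$, the set $U$ is disjoint from $W_e$.

Take $j$ with $W_j=U-D$, and put $X=W_j\cap \mathit{range}(T)$. Then $X$ is infinite and is covered by the blocks $H_\mu$ with $\mu\in Z$. An infinite chain in $X$ would meet infinitely many of these blocks and by (†) would give an infinite chain in $Z$. So $X$ contains no infinite chain.

For each $n$, infinitely many words of $X$ share their first $n$ bits. Two of them are incomparable, so $X$ has a fork which is at least $n$. Thus $X$ has infinitely many forks. By (†), each fork $n$ is one of the numbers $a_k$. By (2), every $w\notin W_e$ with $|w|\le n$ then satisfies
$$\mathrm{occ}(w,T)\le\max\{f_Z(w),c\}\le n+c.$$
So (ii) holds.

*Verification of* (b). Let $Z$ contain an infinite chain. Then there are words $\nu_0\prec\nu_1\prec\ldots$ with $|\nu_k|=k$, infinitely many of which are in $Z$. The set
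$$Y=\bigcup_k F_{\nu_k}=\{y_0\prec y_1\prec\ldots\}$$
satisfies every $p_{\nu_k}$, and the map $x\mapsto y_x$ is $Y$-recursive. Put $f(x)=f_Z(y_x)$.

The function $f$ is $Y$-wide. To see this, let $h=\varphi_j^{Y'}$ be total, let $k\ge j$, and put $n=|F_{\nu_k}|$. The computation of $h(n)$ queries finitely many bits of $Y'$. For sufficiently large $l>k$, the condition $p_{\nu_l}$ decides all these bits and therefore fixes $(j,n)$. It also extends the condition which was current when $j$ was treated in step 3 of the construction of $p_{\nu_{k+1}}$.

So that step did pass to a condition fixing $(j,n)$. Since $Y$ satisfies this condition, the value fixed was $h(n)$, and
$$h(n)\le r_{\nu_{k+1}}<a_{k+1}.$$
The block $H_{\nu_{k+1}}$ consists of consecutive elements of $Y$ beginning with $y_n$. By step 4 it contains $y_n,\ldots,y_{n+h(n)}$. Whenever $\nu_{k+1}\in Z$, it follows that $f(x)=a_{k+1}>h(n)$ for $n\le x\le n+h(n)$. This happens for infinitely many $k$, and thus for infinitely many $n$.

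Suppose now that a recursive IIM $N$ partially identifies $\mathcal S$ from $f_Z$-noisy text. Let $y(T)$ result from $T$ by replacing each number $x$ by $y_x$. If $T$ is an $f$-noisy text for $\emptyset$ or $\{x\}$, then $y(T)$ is an $f_Z$-noisy text for $\emptyset$ or $\{y_x\}$, respectively. Consider the following predicate of $e$ and $T$:

> $N$ outputs on $y(T)$ some index $d$ infinitely often such that either $W_d=W_e=\emptyset$, or there is an $x$ with $y_x\in W_d$ and $W_e=\{x\}$.

It is $\Sigma_3^Y$, and on $f$-noisy texts for members of $\mathcal S$ it holds exactly for the correct indices $e$. By Lemma 2.1, $\mathcal S\in\mathrm{Part}_f[Y]$. Since $f$ is $Y$-wide, Theorem 2.4 gives a tell-tale system for $\mathcal S$, a contradiction. ∎

A coanalytic subset of $\omega^\omega$ is *complete* iff every coanalytic subset of $\omega^\omega$ is a continuous preimage of it. A complete coanalytic set is not Borel. The well-founded trees on $\omega$ form such a set [9, Theorem 27.1].

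**Corollary 4.2** *The set $\{f:\mathrm{RE}\in\mathrm{Part}_f\}$ is complete coanalytic. For every function $g$ it has a member which exceeds $g$ infinitely often.*

**Proof:** For a fixed recursive IIM, success on all $f$-noisy texts for r.e. sets is expressed by one universal quantifier over $T$ followed by an arithmetical condition. The set in question is thus a countable union of coanalytic sets, and so is coanalytic.

For hardness, map a tree on $\omega$ to the set $Z$ of all words $0^{n_1}10^{n_2}1\ldots0^{n_k}1$ such that $(n_1,\ldots,n_k)$ is a node. The tree is well-founded iff $Z$ contains no infinite chain. By Theorem 4.1 this holds iff $\mathrm{RE}\in\mathrm{Part}_{f_Z}$, and $f_Z$ depends continuously on the tree.

For the second statement, take $Z=\{0^k1:k\in\omega\}$. ∎

So monotonicity cannot be dropped from Theorem 3.2 (b). Moreover, no Borel condition on arbitrary $f$ characterizes $\mathrm{RE}\in\mathrm{Part}_f$.

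## 5 Inference Degrees

For learning in the limit from noisy informant, the oracles are ordered by their jumps [13, Corollary 2.2]. For partial identification from very noisy text, the double jump takes this role.

**Theorem 5.1** $\mathrm{Part}_\infty[A]\subseteq\mathrm{Part}_\infty[B]\ \Leftrightarrow\ A''\le_T B''$.

**Proof:** (⇐) follows from condition (c) of Theorem 2.4.

(⇒): Let $C$ be the join of $A''$ and its complement. Let $\mathcal L$ consist of the sets
$$\begin{array}{ll}V_x=\{\langle x,0\rangle\}&\text{for }x\in C,\\ V_{x,y}=\{\langle x,0\rangle,\langle x,y+1\rangle\}&\text{for }x\notin C\text{ and }y\in\omega.\end{array}$$
No member of $\mathcal L$ contains another one. So pairing a standard index of each member with $D=\emptyset$ gives a tell-tale system which is r.e. in $A''$. Hence $\mathcal L\in\mathrm{Part}_\infty[A]\subseteq\mathrm{Part}_\infty[B]$, and $\mathcal L$ has a tell-tale system $E$ which is r.e. in $B''$. Now
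$$x\in C\ \Leftrightarrow\ (\exists (e,D)\in E)\,[W_e=V_x\ \wedge\ D\cap V_x=\emptyset].$$
The direction from left to right holds since $V_x\in\mathcal L$. If $x\notin C$, then such a pair would match $V_{x,y}\in\mathcal L$ for large $y$, which is impossible. Thus $C$ is r.e. in $B''$, and $A''\le_T B''$. ∎

Say that $\mathcal L$ *has negative tell-tales* iff for every $L\in\mathcal L$ there is a finite set which is disjoint from $L$ and meets each proper superset of $L$ in $\mathcal L$. For $\mathcal L\subseteq\mathrm{RE}$ this just means that some tell-tale system exists. By Theorem 2.4, it is equivalent to $\mathcal L\in\mathrm{Part}_\infty[A]$ for some $A$. For uniformly recursive families the oracle can be dropped.

**Theorem 5.2** *A uniformly recursive family is in $\mathrm{Part}_\infty$ iff it has negative tell-tales.*

**Proof:** Necessity has just been noted. Let the family $L_0,L_1,\ldots$ have negative tell-tales, and let $e_i$ be an index of $L_i$ computed from $i$. The pairs $(e_i,D)$ with
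$$D\cap L_i=\emptyset\ \wedge\ (\forall j)\,[L_i\subseteq L_j\wedge D\cap L_j=\emptyset\ \Rightarrow\ L_j\subseteq L_i]\tag{3}$$
form a tell-tale system. For a uniformly recursive family, (3) is $\Pi_2$. So the system is r.e. in $K'$, and Theorem 2.4 applies. ∎

This does not extend to uniformly r.e. families. The oracles needed for them are the same as those needed to learn RE when the very noisy text is generated by an algorithm.

**Theorem 5.3** *The following are equivalent for every oracle $A$:*

(a) $K''\le_T A''$.
(b) *Every uniformly r.e. family with negative tell-tales is in $\mathrm{Part}_\infty[A]$.*
(c) *Some $A$-recursive IIM partially identifies every r.e. set from each of its recursive very noisy texts.*

**Proof:** (a ⇒ b): For a uniformly r.e. family, condition (3) is $\Pi_3$. So the tell-tale system above is r.e. in $K''$ and hence in $A''$.

(a ⇒ c): Martin's domination theorem [10], relativized to $K$, says that every $B\ge_T K$ with $B'\ge_T K''$ computes a function dominating all $K$-recursive functions. Let $g\le_T A'$ be such a function.

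If $T$ is a recursive very noisy text for an r.e. set $L$, then the function which is $0$ on $L$ and equals $\mathrm{occ}(x,T)$ outside $L$ is $K$-recursive. So $T$ is $g$-noisy, and Theorem 3.2 (a) applies.

For the converse directions, apply Lemma 2.1 to the $\Sigma_3$ predicate "$e=0$ and the first entry of $T$ is in $K''$". Let $T_x$ be the output sequence of the resulting IIM on the input $xxx\ldots$, with "?" replaced by $\#$. The sequences $T_x$ are uniformly recursive. The set $L_{T_x}$ has exactly one element if $x\in K''$ and is empty otherwise.

(c ⇒ a): We have $x\notin K''$ iff the given IIM outputs some index of $\emptyset$ infinitely often on $T_x$. This condition is $\Sigma_3^A$. So both $K''$ and its complement are r.e. in $A''$.

(b ⇒ a): Consider the uniformly r.e. family of all sets
$$U_x=\{\langle x,0,y\rangle:y\in\omega\},\qquad U_{x,s}=\{\langle x,1,s\rangle\}\cup\{\langle x,0,y\rangle:y<\mathrm{occ}(s,T_x)\}.$$
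Its only proper inclusions are $U_x\subset U_{x,s}$ with $s\in L_{T_x}$. So each member has at most one proper superset, and the family has negative tell-tales. By (b) it has a tell-tale system $E$ which is r.e. in $A''$.

Given $x$, use $A''$ to find $(e,D)\in E$ with $W_e=U_x$ and $D\cap U_x=\emptyset$. If $s\in L_{T_x}$, then this pair must not match $U_{x,s}$, and so $\langle x,1,s\rangle\in D$. Therefore $x\in K''$ iff one of the finitely many $s$ with $\langle x,1,s\rangle\in D$ occurs infinitely often in $T_x$. The oracle $K'\le_T A''$ decides this, and $K''\le_T A''$ follows. ∎

## References

[1] Angluin, D. (1980), Inductive inference of formal languages from positive data, *Information and Control* **45**, pp. 117–135.

[2] Blum, L., and Blum, M. (1975), Toward a mathematical theory of inductive inference, *Information and Control* **28**, pp. 125–155.

[3] Brattka, V. (2018), A Galois connection between Turing jumps and limits, *Logical Methods in Computer Science* **14**(3); arXiv:1802.01355.

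[4] Case, J., Jain, S., and Stephan, F. (2000), Vacillatory and BC learning on noisy data, *Theoretical Computer Science* **241**, pp. 115–141.

[5] Dekker, J. C. E., and Myhill, J. (1958), Retraceable sets, *Canadian Journal of Mathematics* **10**, pp. 357–373.

[6] Gao, Z., and Stephan, F. (2012), Confident and consistent partial learning of recursive functions, *in* "Algorithmic Learning Theory, ALT 2012", Lecture Notes in Artificial Intelligence 7568, pp. 51–65, Springer-Verlag.

[7] Gold, E. M. (1967), Language identification in the limit, *Information and Control* **10**, pp. 447–474.

[8] Jain, S., and Stephan, F. (2009), Consistent partial identification, *in* "Proceedings of the 22nd Conference on Learning Theory, COLT 2009".

[9] Kechris, A. S. (1995), "Classical Descriptive Set Theory", Springer-Verlag, New York.

[10] Martin, D. A. (1966), Classes of recursively enumerable sets and degrees of unsolvability, *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* **12**, pp. 295–310.

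[11] Osherson, D., Stob, M., and Weinstein, S. (1986), "Systems That Learn", MIT Press, Cambridge, Massachusetts.

[12] Soare, R. (1987), "Recursively Enumerable Sets and Degrees", Springer-Verlag, Heidelberg.

[13] Stephan, F. (1996), Noisy inference and oracles, Forschungsberichte Mathematische Logik 19, Universität Heidelberg. Journal version: *Theoretical Computer Science* **185** (1997), pp. 129–157. Results are cited by their numbers in the report.
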